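# The Price of Locality in Optimizing Inter-Cluster Cooperation for Multitask Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Tay and Hu proposed a multitask diffusion strategy in which each node computes its cooperation weights from the parameter correlations in its neighborhood. We ask how well any rule of this kind can perform. We consider time-invariant weights on $N$ single-node clusters, with identically distributed white data and step-size $\mu=O(N^{-2})$. In the worst case, their weights miss the optimal steady-state mean-square deviation by a factor $\Theta(N/\mu)$. No one-hop rule improves on $\Theta(N)$, which non-cooperation already attains. More generally, suppose that the optimal weights gain a factor of at least $N/K$ over non-cooperation, with $K\ge40$, and that each node knows the correlations within $r$ hops. For $r\le\min\{K^2,N/K\}$, the best gain that can be guaranteed on planar networks is $\Theta(1+r/K)$. On arbitrary networks the same holds up to a factor $\log N$. A further construction, for $\mu\le N^{-3}$ and $r\le N/8$, shows that this linear growth fails once $r$ is much larger than $K^2$.

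## I. Introduction

Diffusion strategies let the nodes of a network learn from streaming data without a fusion center. When all nodes estimate the same parameter, even the combination weights can be designed locally: the Hastings rule uses only neighborhood information and matches the centralized performance to first order in the step-size [1].

In multitask networks the parameters differ, and cooperation trades variance for bias [2], [3]. Wang, Tay and Hu [4] modeled the parameters as correlated random vectors and introduced the Multitask Adapt, Inter-cluster cooperation, and then Combine (MAIC) strategy. They chose its weights by minimizing a surrogate of the steady-state mean-square deviation (MSD). This gives a centralized quadratic program (P1), and a program (P2) that each node solves from one-hop statistics. Simulations support these weights, but their distance from the optimal weights was not bounded.

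Later work has analyzed the effect of the regularization strength [5], learned collaboration graphs from data [6], and obtained sample-optimal strategies when the discrepancies between tasks are known [7]. Under a Gaussian Markov prior, the task graph can be estimated from neighborhood covariances [8]. To our knowledge, none of these works determines what local knowledge of arbitrary correlations is worth.

The closest formulation comes from control. Langbort and Delvenne [9] and Farokhi, Langbort and Johansson [10] compared designs that use limited model information with the fully informed optimum. We borrow this viewpoint. We also use indistinguishability arguments from distributed computing [11] and padded partitions of graphs [12]–[14].

For the model of Section II (single-node clusters, identical white data, small step-size), our contributions are the following.

- We show that the worst-case ratio between the MSD of (P1) or (P2) and the optimal MSD is $\Theta(N/\mu)$. Even with three nodes, their worst-case MSD does not vanish with $\mu$.
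- We bound every rule that uses statistics within $r\le N/4$ hops. On some planar network whose optimal gain is at least $N/K$, with $K\ge40$, the rule gains only $O(1+r/K)$.
- We give a rule that is never worse than non-cooperation and matches this bound on planar networks when $r\le\min\{K^2,N/K\}$. We also show, for $\mu\le N^{-3}$, that the restriction $r\le K^2$ is necessary up to a constant.

Section II formulates the problem, and Section III derives the exact MSD and examines (P1) and (P2). Section IV gives the lower bounds, Section V the matching rule, and Section VI concludes. Proofs are in the appendices.

*Notation.* Boldface letters denote random data, parameters and estimates. For a matrix $X$, we write $X_k$ for its $k$-th row and $X_k(F)=\sum_{\ell\in F}X_{k\ell}$. Distances and diameters are measured in the whole graph. The letters $c$ and $C$ denote positive absolute constants.

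## II. Problem Formulation

### A. Network and Data Model

Consider a connected undirected graph with $N\ge3$ nodes, each forming its own cluster. At time $i\ge1$, node $k$ observes $\boldsymbol u_{k,i}\in\mathbb R^M$ and
$$\boldsymbol d_{k,i}=\boldsymbol u_{k,i}^T\boldsymbol w_k^\circ+\boldsymbol v_{k,i}.$$

**Assumption 1.** The regressors are zero-mean and i.i.d. over nodes and time, with $\mathbb E\boldsymbol u\boldsymbol u^T=I$ and $\mathbb E(\boldsymbol u\boldsymbol u^T-I)^2=\kappa I$. The noises are zero-mean and i.i.d. with variance $\sigma^2>0$. Regressors, noises and parameters are mutually independent.

**Assumption 2.** The parameters $\boldsymbol w_k^\circ$ are bounded, have a common mean $\overline w$, and may be arbitrarily correlated.

**Assumption 3.** The common step-size satisfies $0<(1+\kappa)\mu\le N^{-2}$.

Gaussian regressors have $\kappa=M+1$. Assumptions 1 and 2 specialize Assumptions 1–4 of [4], so all our examples lie within that model. An *instance* is a graph together with a law for the parameters.

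### B. The MAIC Strategy

With single-node clusters, the intra-cluster step is trivial. Let $P=G^T$, where $G$ is the cooperation matrix of [4]. Starting from $\boldsymbol w_{k,0}=0$, MAIC reads
$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}+\mu\boldsymbol u_{k,i}(\boldsymbol d_{k,i}-\boldsymbol u_{k,i}^T\boldsymbol w_{k,i-1}),\qquad \boldsymbol w_{k,i}=\sum_\ell P_{k\ell}\boldsymbol\psi_{\ell,i}.$$
The matrix $P$ is *admissible* if it is row-stochastic and supported on the edges and the diagonal. Node $k$ is *frozen* if $P_{kk}=1$. The steady-state network MSD is
$$\zeta(P)=\lim_{i\to\infty}\frac1N\sum_k\mathbb E\|\boldsymbol w^\circ_k-\boldsymbol w_{k,i}\|^2 .$$

Let $\zeta^\star$ be its minimum over admissible $P$, and let $\zeta_{\rm nc}=\zeta(I)$. The *gain* of $P$ is $\zeta_{\rm nc}/\zeta(P)$. A network of $K$ groups, each pooling its data perfectly, has gain $N/K$. We therefore call
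$$K^\star=N\zeta^\star/\zeta_{\rm nc}$$
the *effective number of tasks*.

### C. Local Weight Selection Rules

A rule is *$r$-local*, for an integer $r\ge1$, if each row $P_k$ is determined by:

- the whole graph and the constants $\mu,\sigma,M,\kappa$;
- the moments $\mathbb E\boldsymbol w_\ell^\circ\boldsymbol w_m^{\circ T}$ for $\ell,m$ within $r$ hops of $k$;
- a random seed shared by all nodes.

The MSD of a randomized rule is averaged over the seed. The program (P2) is $1$-local. Weights that vary with the observed data are outside this definition.

## III. Performance Analysis

### A. Exact Steady-State MSD

Put $\beta=1-\mu$, $\nu=1-\beta^2$ and $\zeta_0=\mu^2M\sigma^2/\nu$. The *position* of node $k$ is $x_k=(\boldsymbol w_k^\circ-\overline w)/\sqrt{\zeta_0}$. We view it as a point in the Hilbert space of random vectors with the mean-square norm. Any configuration in $\mathbb R^3$ can be realized, by using as an orthonormal basis three independent random signs times a fixed unit vector.

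Let $H=\mu(I-\beta P)^{-1}$. As is standard, $H_k$ is the law of the final node of a *stopped walk* from $k$. At each time $0,1,\dots$, this walk stops with probability $\mu$ and otherwise moves according to $P$. Define
$$e=x-Hx=\frac\beta\mu H(I-P)x, \tag{1}$$
$$V_{k\ell}=\nu\sum_{j\ge1}\beta^{2j-2}(P^j)_{k\ell}^2,\qquad v_k=\sum_\ell V_{k\ell},\qquad J(P)=\sum_k\Big(\frac{\|e_k\|^2}{\beta^2}+v_k\Big).$$
We call $(Px-x)_k$ the *drift* at $k$. Since $1/N\le v_k\le1$, we always have $J\ge1$.

**Lemma 1.** *Under Assumptions 1–3, the limits $m_k=\lim_i\mathbb E\|\boldsymbol w^\circ_k-\boldsymbol w_{k,i}\|^2/\zeta_0$ exist. With $\kappa'=\kappa\mu^2/\nu$, they are the unique solution of*
$$m_k=\frac{\|e_k\|^2}{\beta^2}+\sum_\ell V_{k\ell}(1+\kappa'm_\ell). \tag{2}$$
*Consequently,*
$$J(P)\le N\zeta(P)/\zeta_0\le2J(P),\qquad \zeta_0\le\zeta_{\rm nc}\le2\zeta_0. \tag{3}$$

*Proof:* See Appendix A. ∎

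### B. Worst-Case Performance of (P1) and (P2)

For single-node clusters the two programs coincide. Up to scaling and an additive constant, node $k$ minimizes
$$\nu\|P_k\|^2+\|(Px-x)_k\|^2. \tag{4}$$
This objective charges the drift once, whereas (1) accumulates it over about $1/\mu$ iterations.

**Theorem 1.** *Under Assumptions 1–3, the minimizer $P$ of (4) satisfies $\zeta(P)\le(4N/\mu)\zeta^\star$ on every instance. For every $N$ and $\mu$ allowed by these assumptions, some planar instance has*
$$\zeta(P)\ge\frac{M\sigma^2}{80}\qquad\text{and}\qquad\zeta(P)\ge\frac{N}{400\mu}\,\zeta^\star .$$

*Proof:* See Appendix B. ∎

The instance depends on $\mu$, as do those below. For comparison, (3) gives $\zeta_{\rm nc}\le2N\zeta^\star$ on every instance.

## IV. Limits of Locally Optimized Cooperation

A better surrogate could remove the factor $1/\mu$ in Theorem 1. The next result shows that no one-hop surrogate can remove the factor $N$.

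**Theorem 2.** *Suppose that Assumptions 1–3 hold, $N\ge20$, $K\ge40$ and $r\le N/4$. There are two instances on one planar graph, both with $K^\star\le K$, such that every $r$-local rule has, on at least one of them,*
$$\zeta\ge c\min\{1,K/r\}\,\zeta_{\rm nc}.$$

*Proof:* See Appendix C. ∎

In the construction, many nodes can reduce their variance only by drawing on a distant group, whose parameter has an offset of unknown sign. One node can cancel this offset, but it is too far away to see the sign.

Taking $K=40$ gives $\zeta\ge c(N/r)\zeta^\star$. Hence, for fixed $r$, non-cooperation has the best worst-case ratio among $r$-local rules, up to a constant factor.

For larger radii, a stronger bound follows from making the offset accumulate around a cycle.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $\mu\le N^{-3}$, $K\ge40$ and $K^2\le r\le N/8$. Then the conclusion of Theorem 2 holds with*
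$$\zeta\ge c\,K^{1/5}r^{-3/5}\,\zeta_{\rm nc}.$$

*Proof:* See Appendix D. ∎

The positions used for Theorem 2 are polynomially bounded in $N$. Those used for Theorem 3 are not.

## V. A Matching Local Rule

Call a graph *$\theta$-padded*, with $\theta\ge1$, if the following holds for every $\Delta>0$. Some random partition of the nodes into parts of diameter at most $\Delta$ keeps each given ball of radius $\Delta/\theta$ inside one part with probability at least $1/2$. We use two published facts:

- Every graph is $(16\log_2N)$-padded [12, Lemma 3.1].
- Planar graphs are $\theta$-padded for an absolute constant $\theta$ [13], [14, Theorem 3].

**Lemma 2.** *On a $\theta$-padded graph, let $p=32\theta/r$. There are integer levels $D_k\ge0$, depending only on the graph and $r$, such that:*

1. *the levels of neighbors differ by at most one;*
2. *each component of $\{k:D_k\ge1\}$ has diameter at most $r-1$;*
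3. *$|\{k:D_k\le d\}|\le pN(d+1)$ for every integer $d\ge0$.*

*Proof:* See Appendix E. ∎

**The rule.** Freeze the nodes of level $0$. In each remaining component, choose the rows that minimize the sum of $m_k$ over that component, breaking ties lexicographically.

By (2), this sum involves only the rows of the component and the moments on the component and its neighbors. By property 2, the rule is therefore $r$-local. It is deterministic and does not need to know $K^\star$. We make no claim about its computational cost.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, the graph is $\theta$-padded, and $K^\star\le K$. With $\rho=\min\{r/\theta,N/K\}$, the rule satisfies*
$$\zeta\le\min\Big\{1,\;C\Big(\frac K\rho+\frac1{\sqrt\rho}\Big)\Big\}\zeta_{\rm nc}.$$

*Proof:* See Appendix F. ∎

The difficulty is that a frozen node absorbs every walk that reaches it, which destroys the averaging. The proof slows down the optimal walk so that it spreads out before reaching a frozen node.

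Let $\Gamma$ be the supremum, over $r$-local rules, of the worst gain on planar $N$-node instances with $K^\star\le K$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold and $K\ge40$.*

*(a) If $r\le\min\{K^2,N/K\}$, then*
$$c(1+r/K)\le\Gamma\le C(1+r/K).$$
*Over arbitrary graphs, the same holds with $r/\log N$ in place of $r$ on the left.*

*(b) If $K^2\le r\le N/K$ and $\mu\le N^{-3}$, then*
$$c\sqrt r\le\Gamma\le C\,\frac rK\Big(\frac{K^2}r\Big)^{2/5}.$$

*Proof:* The upper bounds are Theorems 2 and 3. The lower bounds follow from Theorem 4, since $1/\sqrt\rho\le K/\rho$ exactly when $\rho\le K^2$. ∎

In the range of (a), the optimal gain grows linearly with $N$ for fixed $K$, while $\Gamma$ stays bounded for fixed $K$ and $r$.

## VI. Conclusion

For single-node clusters with identical white data and small step-size, the worst-case ratio of the weights in [4] can be improved from $\Theta(N/\mu)$ to $\Theta(N)$ using one-hop statistics, and no further. With $r$-hop statistics, the guaranteed gain on planar networks is $\Theta(1+r/K)$ for $K\ge40$ and $r\le\min\{K^2,N/K\}$.

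We have not determined the exponent of $r$ in Corollary 1(b), which lies between $1/2$ and $3/5$. It also remains open whether the logarithm is needed on arbitrary graphs, and whether Theorem 4 extends to larger clusters and unequal data profiles.

## Appendix A: Proof of Lemma 1 and a Bound for Stars

Write $\boldsymbol\psi_{k,i}=\beta\boldsymbol w_{k,i-1}+\mu\boldsymbol w_k^\circ+\mu\boldsymbol n_{k,i}$, where
$$\boldsymbol n_{k,i}=(\boldsymbol u_{k,i}\boldsymbol u_{k,i}^T-I)(\boldsymbol w_k^\circ-\boldsymbol w_{k,i-1})+\boldsymbol u_{k,i}\boldsymbol v_{k,i}.$$
Given the past and the parameters, these terms have zero mean and are independent across nodes. Moreover,
$$\mathbb E\|\boldsymbol n_{k,i}\|^2=M\sigma^2+\kappa\,\mathbb E\|\boldsymbol w_k^\circ-\boldsymbol w_{k,i-1}\|^2 .$$

Iterating gives $\boldsymbol w_i=\mu\sum_{j=1}^i\beta^{j-1}P^j(\boldsymbol w^\circ+\boldsymbol n_{i-j+1})$. Since $I-PH=(I-H)/\beta$, the normalized errors at time $i$ satisfy
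$$m_{k,i}=\frac{\|e_k\|^2}{\beta^2}+o(1)+\nu\sum_{j=1}^i\beta^{2j-2}\sum_\ell(P^j)_{k\ell}^2(1+\kappa'm_{\ell,i-j}).$$
The feedback coefficients sum to at most $\kappa'\le N^{-2}$. The sequence is therefore bounded and converges to the unique solution of (2). This solution is continuous in $P$, so the minima used in the paper are attained.

Summing (2) gives $J\le\sum_km_k\le J+\kappa'N\sum_km_k$. For $P=I$ we have $m_k=1/(1-\kappa')$. These two facts yield (3). ∎

Our examples use *averaging stars*. An averaging star has $n$ nodes, weight $1/n$ in both directions on each edge, and the remaining weight on self-loops. Its eigenvalues belong to $\{1,1-1/n,0\}$. Each row of its $j$-th power thus has squared norm at most $1/n+(1-1/n)^j$.

Suppose that the $P$-walk from $k$, run without stopping, reaches either an averaging star or a frozen node at an almost surely finite time $T$. Suppose also that the second outcome has probability at most $\epsilon$. Then
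$$v_k\le\epsilon^2+1/n+2\mu(\mathbb ET+n). \tag{5}$$
Indeed, the frozen nodes contribute at most $\epsilon^2$ to $\|(P^j)_k\|^2$. By convexity, the other nodes contribute at most
$$\Pr(T>j)+1/n+\mathbb E\big[(1-1/n)^{j-T};\,T\le j\big].$$
The weights $\nu\beta^{2j-2}$ sum to one and are at most $2\mu$, which gives (5).

## Appendix B: Proof of Theorem 1

A frozen row has value $\nu$ in (4), so every optimized drift has norm at most $\sqrt\nu$. By (1), $J\le N(\nu/\mu^2+1)=2N/\mu$. The upper bound follows from (3) and $J\ge1$.

For the example, join each of $n=N-2$ middle nodes to two nodes $h$ and $z$. On a line, put $h$ at $0$, the middle nodes at $\sqrt\nu$, and $z$ at $t$. We let $t\to\infty$.

- Node $h$ divides a total weight $q$ equally among the middle nodes and minimizes $\nu[(1-q)^2+q^2/n+q^2]$. Hence $q=1/(2+1/n)\in[1/3,1/2)$, and its drift is $q\sqrt\nu$.
- A middle node has bounded drift, so its weight on $z$ tends to zero. The first term of (4) is then at least $\nu/2-o(1)$, while some row with zero drift has value $\nu/2+o(1)$. So the drift tends to zero, and the weights on itself and on $h$ tend to $1/2$.
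- Bounded drift forces $P_{zz}\to1$. The squared drift of $z$ is at most $\nu(1-P_{zz}^2)$, which tends to zero.

In the limit, every node other than $z$ moves to $h$ with probability at least $1/2$ and never moves to $z$. Thus $H_{kh}\ge\beta/2$ for $k\ne z$. By (1), $N\ge3$ and $\mu\le1/9$,
$$\liminf_{t\to\infty}J\ge(N-1)\frac{\beta^2\nu}{36\mu^2}>\frac N{40\mu}.$$

For comparison, freeze $z$ and let the other nodes form an averaging star. Then (5) gives $\sum_kv_k\le4$, and the bias terms total at most $(N-1)\nu/\beta^2\le1$. These weights have $J\le5$. Both claims follow from (3) for large $t$. ∎

## Appendix C: Proof of Theorem 2

**Construction.** Let $b^2=\min\{1,K/(20r)\}$, $\Lambda=4\sqrt N$ and $s\in\{+1,-1\}$. The graph consists of:

- a set $B$ of $\lceil N/4\rceil$ *clients*, each joined to a node $z$ and a hub $h$;
- two leaves $z_+$ and $z_-$ attached to $h$;
- a path $h,h_1,\dots,h_r$;
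- a star $R$ on the remaining nodes, with its center joined to $h_r$.

The graph is planar and $|R|\ge N/4$. The positions in instance $s$ are as follows.

| Nodes | $B$ | $z$ | $h$ | $z_\pm$ | $h_j$ | $R$ |
|---|---|---|---|---|---|---|
| Position | $(\Lambda,0,0)$ | $(N\Lambda,0,0)$ | $(0,0,0)$ | $(0,\pm N,0)$ | $(0,0,b)$ | $(0,sb,0)$ |

**Good weights.** Freeze $z$ and $z_\pm$, and make $R$ an averaging star. A client moves to $z$ with probability $1/N$ and otherwise to $h$. The hub moves to $z_{-s}$ with probability $b/(N+b)$ and otherwise to $h_1$. Path nodes move toward $R$.

By (5), with $T\le r+2$ and $\epsilon=2/N$, every unfrozen node has $v_k\le7/N$. The hub and the path nodes have $\|e_k\|^2\le2b^2$.

The vector $(P^jx)_h$ vanishes unless $1\le j\le r$, and its norm is at most $\sqrt2\,b$. Hence a client has $\|e_k\|\le\sqrt2\,b\mu r$. All other biases vanish. Altogether
$$J\le10+5b^2r, \tag{6}$$
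and (3) gives $K^\star\le20+K/2\le K$.

**The hidden sign.** For any admissible $P$, put
$$\chi=\frac{P_{hz_+}}{1-\beta P_{z_+z_+}}-\frac{P_{hz_-}}{1-\beta P_{z_-z_-}}.$$
The identity $H=\mu I+\beta HP$ gives, for every client $k$,
$$H_{kz_+}-H_{kz_-}=\beta H_{kh}\chi. \tag{7}$$

The nodes $h$ and $z_\pm$ are more than $r$ hops from $R$. Under an $r$-local rule, $\chi$ therefore has the same law in both instances. Choose $s$ so that $s\chi\ge0$ with probability at least $1/2$. By (3), it suffices to show that $s\chi\ge0$ implies $J\ge Nb^2/1280$.

**The cost at each client.** We may assume $J\le N$, so that $\|e_\ell\|\le\sqrt N$ for all $\ell$. The first coordinates of $e_h$ and $e_z$ then give $H_h(B)\le1/4$ and $H_z(B)\le1/4$. A walk from a client $k$ reaches other clients only through $h$ or $z$. By the Markov property, $H_k(B\setminus\{k\})\le1/4$.

Let $Y=\{h_1,\dots,h_r\}$. By (7) and $s\chi\ge0$, the second coordinate of $e_k$ has modulus at least $bH_k(R)$. The third has modulus $bH_k(Y)$. If $H_k(R\cup Y)\ge1/4$, it follows that $\|e_k\|^2\ge b^2/32$.

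Otherwise $H_k(F)\ge1/2$ for $F=\{k,z,h,z_+,z_-\}$. Put $f_j=\beta^j(P^j)_k(F)$, so that $f_j\le\beta^j$ and $\sum_{j\ge1}f_j\ge2/(5\mu)$. Hölder's inequality gives
$$\Big(\sum_{j\ge1}f_j\Big)^3\le\sum_{j\ge1}f_j^2\,\Big(\sum_{j\ge1}\sqrt{f_j}\Big)^2\le\frac4{\mu^2}\sum_{j\ge1}f_j^2 .$$
Since $|F|=5$ and $\nu\ge\mu$, we obtain $v_k\ge(\mu/5)\sum_{j\ge1}f_j^2\ge1/320$.

In both cases the client contributes at least $b^2/320$ to $J$. Summing over $B$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

**Construction.** Put $L=2r$, $b^2=K/(20r)$ and $\eta=(b^4r)^{1/5}$. Then $N^{-1/5}\le\eta\le1/2$, and
$$\Phi:=b^2/\eta^2=\sqrt{\eta/r}=(K/20)^{1/5}r^{-3/5}\le1 .$$

Take a cycle $h_1,\dots,h_L$ and $\lceil N/4\rceil$ clients, each joined to $h_1$ and to a node $z$. Attach leaves $z_\pm$ to $h_r$ and a leaf $z'$ to $h_{L-1}$. The remaining nodes, at least $N/4$ of them, form a star $R$ whose center is joined to $h_L$. The graph is planar, and $h_r$ is $r+1$ hops from $R$.

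For a large number $t$, the positions in instance $s$ are as follows.

| Nodes | Position |
|---|---|
| clients | $(t^{L+1},0,0)$ |
| $h_j$, $j<L$ | $(t^{L+1-j},0,0)$ |
| $h_L$ | $(0,0,t)$ |
| $z$ | $(t^{L+2},0,0)$ |
| $z_\pm$ | $(t^{L+2},\pm t^{2L},0)$ |
| $z'$ | $(t^{L+2},0,-t^{2L})$ |
| $R$ | $\eta^{-1}(-(1-\eta)t^L,\,sb,\,t)$ |

All limits below take $t\to\infty$ with the other quantities fixed.

**Good weights.** Freeze $z,z_\pm,z'$ and make $R$ an averaging star. A client moves to $z$ with probability $1/(t+1)$ and otherwise to $h_1$. Node $h_L$ enters $R$ with probability $\eta$ and otherwise moves to $h_1$.

Let $h_0$ be one client, and let $a_j$ be the first coordinate of $h_j$. For $1\le j<L$, node $h_j$ puts weight $1$ on $h_{j+1}$ and weight $(a_j-a_{j+1})/(a_{j-1}-a_j)=O(1/t)$ on $h_{j-1}$. In addition, $h_r$ puts weight $bt^{-2L}$ on $z_{-s}$, and $h_{L-1}$ puts weight $t^{1-2L}$ on $z'$. Normalize these rows.

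Let $y$ be obtained from $x$ by adding $(0,sb,0)$ at $h_{r+1},\dots,h_L$. Substitution gives $(P-I)y\to0$. By (1), $e=(I-H)(x-y)+o(1)$.

Under the limiting weights, the walk from any unfrozen node enters $R$ in expected time at most $1+L/\eta\le N^{6/5}$. Thus (5) gives $v_k\le5/N$ at these nodes. The limiting bias is at most $b$ on the cycle, at most $b\mu N^{6/5}\le b/N$ at clients, and zero elsewhere. Hence (6) holds for large $t$, and $K^\star\le K$.

**Reduction to a one-way walk.** Define $\chi$ as in Appendix C, with $h_r$ in place of $h$. By the same choice of sign, it suffices to prove the following. For large $t$, every admissible $P$ with $s\chi\ge0$ has $J\ge N\Phi/6000$.

Suppose that this fails along a sequence $t\to\infty$. Pass to a subsequence on which $s$ is constant and $P$ converges. Since $J\le N$ and $\beta(I-P)x=(I-\beta P)e$, all drifts have norm at most $2\sqrt N$. This constrains the limit in four ways.

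- The walk cannot leave $R$, because the only outside neighbor has a position that moves arbitrarily far from that of $R$.
- All neighbors of a client, or of $h_j$ with $j<L$, have nonnegative first coordinate. A neighbor whose first coordinate is at least $t$ times that of the node therefore receives weight $O(1/t)$.
- The third coordinate excludes the move from $h_1$ to $h_L$.
- Let $p_1,p_2,p_3$ be the limiting weights of $h_L$ on $h_1$, $h_{L-1}$ and $R$. The first coordinate gives $p_1=p_3(1-\eta)/\eta$. The third gives $p_1+p_2=p_3(1-\eta)/\eta$, so $p_2=0$.

Apart from self-loops, the limiting walk from a client $k$ thus follows $k,h_1,\dots,h_L,h_1,\dots$. Each time it leaves $h_L$, it enters $R$ with probability $\eta$.

Both $H$ and $v_k$ are continuous in $P$, and we now evaluate them at the limit. By (7), $\liminf\|e_k\|\ge(b/\eta)H_k(R)$. If $H_k(R)\ge1/2$, the client contributes at least $\Phi/4$ to $\liminf J$.

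**Variance of the one-way walk.** Suppose that $H_k(R)<1/2$. Unroll the cycle, numbering the successive states $1,2,\dots$. This can only decrease the squared norm of the walk's law.

Let $\pi_j$ be the probability that the stopped walk reaches state $j$. Let $q_j$ be $\beta$ times the self-loop weight of that state, and put $g_j=1/(1-q_j)$. The probability of stopping in state $j$ is $\mu\pi_jg_j$.

Let $n$ be the last index with $\pi_n\ge1/4$. Each lap is survived with probability at most $1-\eta$, so
$$n\le1+L\big(1+(\ln4)/\eta\big)\le5r/\eta .$$
The walk stops beyond state $n$ with probability less than $1/4$. Hence $\mu\sum_{j\le n}g_j\ge1/4$, and
$$S:=\Big(\sum_{j\le n}g_j^2\Big)^{1/2}\ge\max\Big\{1,\frac1{4\mu\sqrt n}\Big\}.$$

Condition on stopping in a state $j\le n$. The stopping time is then a constant plus a sum of independent geometric variables with ratios $q_1,\dots,q_j$. Its variance is at most $S^2$. By Chebyshev's inequality, some set of at most $5S$ integers carries probability at least $3/4$. The sum of its squared probabilities is therefore at least $1/(9S)$. It follows that
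$$\mu^2\sum_{i\ge0}\beta^{2i}\|(P^i)_k\|^2\ge\sum_{j\le n}\frac{(\mu\pi_jg_j)^2}{9S}\ge\frac{\mu^2S}{144}.$$

Thus $v_k\ge1/(576\sqrt n)-\mu\ge\Phi/1300$. The last step uses $\Phi\ge N^{-3/5}$, $\mu\le N^{-3}$ and $N\ge8\cdot40^2$. Summing over the clients gives $\liminf J\ge N\Phi/5200$, a contradiction. ∎

## Appendix E: Proof of Lemma 2

Let $L=\lfloor r/(2\theta)\rfloor$. If $L=0$, take $D\equiv0$. Otherwise $L\ge r/(4\theta)$ and $r/2\le r-1$. We proceed in rounds, starting with $U$ equal to the set of all nodes.

By averaging, some partition into parts of diameter at most $r/2$ keeps intact the $L$-balls of a set $U'\subseteq U$ with $|U'|\ge|U|/2$. Let $f$ be the distance to $U'$. We claim that some $a\in\{1,\dots,L\}$ satisfies
$$|\{k\in U:|f(k)-a|\le d\}|\le2|U|(2d+1)/L\quad\text{for all integers }d\ge0. \tag{8}$$

This is the usual covering argument for the maximal function. If the claim fails, then $\{1,\dots,L\}$ is covered by integer intervals $E$, each containing $f(k)$ for more than $2|U||E|/L$ nodes $k\in U$. In a minimal subcover these counts total more than $2|U|$. But a minimal subcover covers no integer more than twice, a contradiction.

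Replace $U$ by $\{k\in U:f(k)>a\}$, which is at most half as large, and repeat until $U$ is empty. Define $D_k$ as the minimum of $|f(k)-a|$ over the rounds in which $k\in U$. Summing (8) over the rounds gives property 3.

Neighbors with positive levels are on the same side of $a$ in every round. They take part in the same rounds, so their levels differ by at most one. If neighbors satisfy $D_\ell=0<D_k$, then $k$ takes part in the last round of $\ell$, and so $D_k=1$. This proves property 1.

Finally, all nodes of a component of $\{D\ge1\}$ leave in the same round, with $f\le L-1$. Any two adjacent ones lie in the $L$-ball of a single node of $U'$. The component therefore lies in one part, which proves property 2. ∎

## Appendix F: Proof of Theorem 4

We first bound the variance of a lazy walk in terms of its stopping law. No reversibility is assumed.

**Lemma 3.** *If $P'$ is row-stochastic with diagonal entries at least $1/2$, and $\mu\le1/9$, then the associated quantities satisfy $v'_k\le6\|H'_k\|$.*

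*Proof:* Let $Q=\beta P'$, whose diagonal entries are at least $1/3$. Put $X=\sum_{j\ge0}Q^j(Q^T)^j$ and $W=QX-XQ^T$. From $X=I+QXQ^T$ we obtain
$$W=QWQ^T+Q-Q^T .$$

The matrix $W$ is skew-symmetric, so its diagonal vanishes. Let $\omega=|W_{\ell m}|$, with $\ell\ne m$, be the largest modulus of an entry. Put
$$\gamma=\sum_aQ_{\ell a}Q_{ma}\ge(Q_{\ell m}+Q_{m\ell})/3 .$$
The equation for $W$ gives $\omega\le(\beta^2-\gamma)\omega+3\gamma$, and hence $\omega\le3$.

Now let $F(d)=(Q^dX)_{kk}\ge0$. Then
$$F(d)-F(d+2)=(Q^d-Q^{d+1}W)_{kk}\le4 .$$
Consequently,
$$\frac{\|H'_k\|^2}{\mu^2}=\sum_{d\in\mathbb Z}F(|d|)\ge\sum_{j\in\mathbb Z}\big(F(0)-4|j|\big)_+\ge\frac{F(0)^2}4 .$$
The last step holds because the trapezoidal rule overestimates the integral of a convex function on each half-line. Finally, $v_k'\le\nu F(0)/\beta^2\le4\|H'_k\|/\beta^2\le6\|H_k'\|$. ∎

The rule minimizes $\zeta$ among admissible matrices that freeze level $0$. Since $I$ is such a matrix, $\zeta\le\zeta_{\rm nc}$.

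Let $P$ be a globally optimal matrix, and write $J=J(P)$. By (3), $J\le2K$. We will construct an admissible $P'$ that freezes level $0$ and satisfies
$$J(P')\le C\big(N\sqrt p+\sqrt{NJ}+pNJ+J^2\big). \tag{9}$$
Since $p\le32/\rho$ and $J/N\le2/\rho$, the theorem then follows from (3).

**Step 1: Slowing down.** For $\alpha\in[0,1/2]^N$, with $\alpha_\ell=0$ at level $0$, put $A=\operatorname{diag}(\alpha)$ and $P'=I+A(P-I)$. With $\lambda=\beta/\mu$, we have
$$H'=(I+\lambda A(I-P))^{-1}.$$

Set $\tau_d=2/(d+2)$. Consider the continuous map that replaces each free $\alpha_\ell$ by the projection of $\alpha_\ell+H'_{\ell\ell}-\tau_{D_\ell}$ onto $[0,1/2]$. By Brouwer's theorem it has a fixed point, which we use from now on.

Call $\ell$ *slow* if $\alpha_\ell<1/2$, and *fast* otherwise. Since $\alpha_\ell=0$ implies $H'_{\ell\ell}=1$, the fixed point satisfies
$$H'_{\ell\ell}\ge\tau_{D_\ell}\quad\text{for all }\ell,\text{ with equality at slow nodes.} \tag{10}$$
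Split $H'=H^{\rm s}+H^{\rm f}$ into its slow and fast columns.

**Step 2: Fast columns.** With $Z=(I+\lambda A)^{-1}$, we have $H'=\sum_{j\ge0}((I-Z)P)^jZ$. Each $Z_{\ell\ell}$ is at least $2\mu/(1+\mu)$, with equality at fast nodes. Entrywise, therefore,
$$H^{\rm f}\le\frac{2\mu}{1+\mu}\sum_{j\ge0}\Big(\frac\beta{1+\mu}\Big)^jP^j .$$
The Cauchy–Schwarz inequality gives
$$\|H^{\rm f}_k\|^2\le2\mu\sum_{j\ge0}\beta^{2j}\|(P^j)_k\|^2\le2\mu+v_k .$$
Since $2\mu N\le1\le J$, we conclude that
$$\sum_k\|H_k^{\rm f}\|^2\le2J. \tag{11}$$

**Step 3: Slow columns.** Fix $k$, write $D=D_k$, and run the stopped $P'$-walk from $k$. If $\pi_{k\ell}$ is its probability of visiting $\ell$, then $H'_{k\ell}=\pi_{k\ell}H'_{\ell\ell}$.

Let $a_d$ be the probability of stopping at a level at most $d$, and $b_d\ge a_d$ the probability of visiting such a level. For $d\le D$, a walk that visits such a level must visit level $d$ itself. By (10),
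$$a_d-a_{d-1}\ge\tau_db_d\ge\tau_da_d. \tag{12}$$
Iterating $a_{d-1}\le a_d\,d/(d+2)$ gives
$$a_d\le\frac{(d+1)(d+2)}{(D+1)(D+2)},\qquad0\le d\le D. \tag{13}$$

The right side of (13) is a distribution function on $\{0,\dots,D\}$, and $\tau_d$ is decreasing. Hence
$$\|H_k^{\rm s}\|^2\le\sum_\ell H'_{k\ell}\tau_{D_\ell}\le\sum_{d=0}^D\frac{2(d+1)\tau_d}{(D+1)(D+2)}\le\frac4{D+2}. \tag{14}$$

If $2d\le D$, summing (12) over the levels $d,\dots,2d$ gives $a_{2d}\ge(d+1)\tau_{2d}b_d=b_d$. Together with (13), this shows that
$$b_d\le\min\Big\{1,\Big(\frac{2d+2}{D+2}\Big)^2\Big\},$$
a bound that is trivial when $2d>D$.

By Lemma 2, at most $pNy$ nodes satisfy $D_k+2\le y$, for any $y>0$. For a slow node $\ell$ of level $d$, it follows that
$$\sum_kH^{\rm s}_{k\ell}\le\tau_d\int_0^1\frac{pN(2d+2)}{\sqrt u}\,du\le8pN. \tag{15}$$
The same count shows that the $j$-th smallest value of $D_k+2$ is at least $j/(pN)$. By (14),
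$$\sum_k\|H_k^{\rm s}\|\le4N\sqrt p. \tag{16}$$

**Step 4: Variance and bias.** The diagonal entries of $P'$ are at least $1/2$. Lemma 3, (11) and (16) give
$$\sum_kv'_k\le6\big(4N\sqrt p+\sqrt{2NJ}\big).$$

For the bias, let $y=Hx$, so that $e=x-y=\lambda(I-P)y$. Then $(H')^{-1}y=y+Ae$, and therefore
$$e'=x-H'x=e-H'(I-A)e .$$
The matrix $H^{\rm s}$ has row sums at most $1$ and, by (15), column sums at most $8pN$. Its squared operator norm is thus at most $8pN$. By (11), that of $H^{\rm f}$ is at most $2J$. Both bounds follow from the Cauchy–Schwarz inequality and apply to Hilbert-valued vectors. Hence
$$\sum_k\|e'_k\|^2/\beta^2\le3J(1+8pN+2J).$$
Adding the variance bound and using $J\ge1$ proves (9). ∎
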